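\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\Rate}{\mathsf{R}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Entropy Rates of Oversampled Quantized Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

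\begin{abstract}
A stationary Gaussian process is sampled every $\tau$ seconds and passed through a fixed scalar quantizer with uniformly separated thresholds. We find the leading term of the output entropy per second, as $\tau\to0$, in three regimes. For every ergodic, mean-square differentiable process it is $\min\{\nu,W\}\log(1/\tau)$, where $\nu$ is the rate of threshold crossings and $2\pi W$ is the measure of the set on which the spectral density is positive. For a non-differentiable process whose spectrum has a regularly varying density of index $-3$, it is $\int_\tau^1\nu(t)\dd t/t$, where $\nu(t)$ is the crossing rate visible at sampling interval $t$. For index $-1-2\alpha$ with $0<\alpha<1$, it is $\nu(\tau)$ times a constant that depends only on $\alpha$. For fields of Mat\'ern type and smoothness $s>1$ in dimension $D\ge2$, we show that the entropy per unit volume has order $\tau^{-D(D-1)/(s+D-1)}$.
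\end{abstract}

\section{Introduction}

The entropy rate of a digitized signal is the number of nats per sample needed to store it without loss. For a Gaussian signal and a given quantizer, this number is determined by the power spectrum, but no usable general formula is known.

Tamir \cite{Tamir} bounded the entropy rate of an integer-valued process by its second-order statistics. His main examples are quantized Gaussian processes, for which he compared his spectral bounds numerically with the conditional entropy bound $H(Y_1|Y_0)$. Each is better in some range of parameters. Since all of these are upper bounds, the comparison does not show whether any of them is near the truth. We settle this, for wide classes of Gaussian processes, in the limit of strong correlation: the source and the quantizer are fixed, and the sampling interval $\tau$ tends to zero.

Our first result covers all ergodic, mean-square differentiable processes. For them, the smaller of the conditional entropy bound and a suitable spectral bound is asymptotically exact. The two bounds correspond to two codes, one describing the threshold crossings and the other the underlying signal. To exclude a better code, we show that the crossings of a Gaussian process impose as many independent linear constraints as its spectrum permits, whatever the shape of the occupied set of frequencies.

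The second and third results cover non-differentiable processes with regularly varying spectral densities, such as the Ornstein--Uhlenbeck process, whose samples form an autoregressive sequence. Here the crossings come in clusters. We again find the leading term, including its constant. The fourth result gives the order of growth, without the constant, for differentiable fields of Mat\'ern type in two or more dimensions.

The closest earlier work is that of Marco and Neuhoff \cite{MN}, which grew out of a question on dense sensor networks \cite{MDLN}. They proved that the joint entropy of the quantized samples in a fixed interval diverges, and bounded its growth by evaluating $H(Y_1|Y_0)$ asymptotically for Gaussian sources and uniform quantizers. We know of no published determination of the true growth. Coding the crossings of an oversampled band-limited signal was studied in \cite{CV}, oversampling with dither in \cite{ZF}, and information rates of oversampled signs in \cite{Shamai}. Geiger and Koch \cite{GK} treated the opposite limit, of fixed sampling rate and fine quantization. Magland \cite{Magland} recently gave a spectral approximation and a Monte Carlo estimator, and noted that the approximation fails when the entropy per sample tends to zero, as it does here.

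Section 2 fixes notation. Section 3 describes the model and the known bounds. Section 4 states the results, and Section 5 works out examples. The proofs of the results are in the appendices.

\section{Notation Conventions}

Logarithms are natural. Entropy, entropy rate and mutual information are denoted by $H$, $\bar H$ and $I(\cdot\,;\cdot)$. The identity matrix is $\Id$, the positive semidefinite order is $\preceq$, and $\varphi$ is the standard normal density. We put $\osc_T g=\max_T g-\min_T g$. The relation $u\sim v$ means $u/v\to1$, and $u\asymp v$ means that $u/v$ is bounded above and below by positive constants. The constants $c,C>0$ may change from line to line. They never depend on $\tau$ or on a block length.

\section{Preliminaries, Motivation, and Objectives}

\subsection{Preliminaries}

Let $\{X(t)\}_{t\in\reals}$ be a centered stationary Gaussian process of unit variance, with continuous covariance $r(t)=\int e^{i\omega t}\mu(\mathrm{d}\omega)$. Let $f$ be the (even) density of the absolutely continuous part of $\mu$. The process is ergodic exactly when $\mu$ has no atoms, and mean-square differentiable exactly when $\lambda_2=\int\omega^2\mu(\mathrm{d}\omega)$ is finite.

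\begin{definition}
A quantizer is a nondecreasing right-continuous function $\Q:\reals\to\Z$ with unit jumps on a nonempty set $\cA$ of thresholds, whose mutual distances are bounded away from zero.
\end{definition}

This includes hard clipping, all finite-level quantizers, and rounding. We study the entropy per second
\begin{equation}
\Rate(\tau)=\bar H(Y)/\tau,\qquad Y_j=\Q(X(j\tau)).
\end{equation}
Put $d(t)=\|X(t)-X(0)\|_2$, $\delta=d(\tau)$, and
\begin{equation}
\rho=\sum_{a\in\cA}\varphi(a),\qquad
\nu(t)=\sqrt{\frac2\pi}\,\frac{\rho\,d(t)}{t},\qquad
W=\frac{|\{\omega:f(\omega)>0\}|}{2\pi}\in[0,\infty].
\end{equation}
We call $W$ the Landau rate \cite{Landau}. If $\lambda_2<\infty$, then $\nu(t)$ tends, as $t\to0$, to Rice's crossing rate $\nu=\rho\sqrt{2\lambda_2/\pi}$ \cite{Rice}.

We use two elementary estimates. For a centered Gaussian $G$ with variance in $[\frac12,1]$, and an integer-valued $Z$ with $\E|Z|=m$,
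\begin{equation}\label{elem}
\Prob\{\dist(G,\cA)\le u\}\le Cu,\qquad
H(Z)\le\min\{m\log(1+1/m)+Cm,\ C\sqrt m\}.
\end{equation}
The second follows by comparing $|Z|$ with a geometric variable.

\begin{lemma}\label{count}
Let $T$ be a finite set of times containing $0$, with $\|\max_T|X-X(0)|\|_2\le u$. As $u\to0$, both $\E\osc_T\Q(X)$ and $\Prob\{\osc_T\Q(X)>0\}$ equal $\rho\,\E\osc_TX+o(u)$, uniformly in $T$.
\end{lemma}

\begin{proof}
On $T$ we have $r=1-O(u^2)$. Write $X(t)=r(t)(X(0)+\xi(t))$, where $\xi$ is independent of $X(0)$. Then $\|\osc_T\xi-\osc_TX\|_2=O(u^2)$. A threshold $a$ separates the values of $X$ on $T$ exactly when $X(0)$ lies between the extremes of $a/r(t)-\xi(t)$. This interval has $a$ in its closure and has length $l_a=\osc_T\xi+O(|a|u^2)$. The event therefore has probability $\varphi(a)\E l_a+O(\E l_a^2)$. Summing over $|a|\le u^{-1/4}$ gives $\rho\,\E\osc_TX+o(u)$.

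At most $1+C\osc_TX$ thresholds separate the values. The events $\{\max_T|X|\ge u^{-1/4}\}$ and $\{\osc_T\Q(X)\ge2\}$ have probability $O(u^2)$, so by the Cauchy--Schwarz inequality they contribute $O(u^2)$ to either quantity.
\end{proof}

In particular, $\Prob\{Y_1\ne Y_0\}\sim\E|Y_1-Y_0|\sim\tau\nu(\tau)$.

\begin{definition}
The process has index $\alpha\in(0,1]$ if $\mu$ is absolutely continuous and $f(\omega)=|\omega|^{-1-2\alpha}L(|\omega|)$, with $L$ slowly varying at infinity.
\end{definition}

We recall some standard facts \cite[Ch.~1]{BGT}. Potter's bound states that for each $\eta>0$ and all large $x,y$, we have $L(x)/L(y)\le2\max\{x/y,y/x\}^\eta$. Together with Karamata's theorem it gives, as $t\to0$,
\begin{equation}\label{dasym}
d(t)^2\sim
\begin{cases}
t^{2\alpha}L(1/t)\int_\reals2(1-\cos u)|u|^{-1-2\alpha}\dd u,&\alpha<1,\\
t^2\ell(1/t),&\alpha=1,
\end{cases}
\end{equation}
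where $\ell(x)=\int_{-x}^x\omega^2f(\omega)\dd\omega$. For $\alpha=1$, the function $\ell$ is slowly varying and $L/\ell\to0$.

Let $B$ be fractional Brownian motion of index $\alpha$ with $\E B(1)^2=1$, so that $B(u)=uB(1)$ when $\alpha=1$. Then
\begin{equation}\label{tangent}
\big\{(X(tu)-X(0))/d(t)\big\}_{0\le u\le1}\ \Longrightarrow\ B\qquad(t\to0)
\end{equation}
in $C[0,1]$, with supremum norms bounded in $L^2$. Indeed, the covariances converge, and the increments have standard deviation at most $C|u-u'|^{\alpha/2}$, so Kolmogorov's criterion applies.

\subsection{Motivation and Objectives}

The spectral bound of \cite{Tamir} reads
\[
\bar H(Y)\le\frac1{4\pi}\int_{-\pi}^{\pi}\log\Big[2\pi e\Big(\Phi_Y(\theta)+\frac1{12}\Big)\Big]\dd\theta,
\]
where $\Phi_Y$ is the spectral density of $Y$. Its right side is at least $\frac12\log(2\pi e/12)>0$, so it yields only $\Rate(\tau)=O(1/\tau)$. On the other hand, $\bar H(Y)\le H(Y_1|Y_0)\le H(Y_1-Y_0)$, and \eqref{elem} gives
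\begin{equation}\label{CE}
\Rate(\tau)\le(1+o(1))\,\nu(\tau)\log\frac1{d(\tau)}.
\end{equation}
For uniform quantizers this is the bound of \cite{MN}. We want to know when \eqref{CE} is tight, and what replaces it when it is not.

\section{Main Results}

\subsection{Two Bounds at a Fixed Sampling Rate}

The following tools are proved in Appendix A. The first replaces the noise floor $1/12$ by a free parameter. Let $\Phi(\theta)=\frac{2\pi}\tau\sum_kf((\theta+2\pi k)/\tau)$ be the absolutely continuous spectral density of the unquantized samples.

\begin{proposition}\label{upper}
For every $v>0$,
\[
\bar H(Y)\le\mathsf G(v)+C\sqrt{v\,\mathsf G(v)},\qquad
\mathsf G(v)=\frac1{4\pi}\int_{-\pi}^\pi\log\Big(1+\frac{\Phi(\theta)}v\Big)\dd\theta,
\]
where $C$ depends only on the quantizer.
\end{proposition}

\begin{proposition}\label{lower}
Let $S=\{0\le j<n:Y_j\ne Y_{j+1}\}$ and $K_S=(r((i-j)\tau))_{i,j\in S}$. If $0<\delta\le1$, then
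\[
H(Y_0,\dots,Y_n)\ge\tfrac12\,\E\log\det(\Id+K_S/\delta^2)-Cn\delta.
\]
\end{proposition}

\subsection{Differentiable Processes}

The next theorem is proved in Appendices B and C.

\begin{theorem}\label{smooth}
For every ergodic, mean-square differentiable $X$ and every quantizer,
\[
\lim_{\tau\to0}\frac{\Rate(\tau)}{\log(1/\tau)}=\min\{\nu,W\}.
\]
\end{theorem}

The set $\{f>0\}$ need not be bounded or contain an interval, and $\mu$ may have a singular continuous part. In this class, \eqref{CE} is tight if and only if $\nu\le W$. Otherwise Proposition \ref{upper}, with $v=\tau$, gives the correct limit.

\subsection{Non-Differentiable Processes}

At the border of differentiability, every time scale contributes in proportion to the number of crossings visible at that scale. The proof is in Appendix D.

\begin{theorem}\label{critical}
If $X$ has index $1$ and $\lambda_2=\infty$, then for every quantizer,
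\[
\Rate(\tau)\sim\int_\tau^1\nu(t)\,\frac{\mathrm{d}t}t.
\]
\end{theorem}

For smaller indices the finest scales dominate. For a nonconstant sign pattern $s\in\{-1,1\}^{m+1}$, define
\[
\pi_m(s)=\int_\reals\Prob\{\sgn(x+B(j))=s_j,\ 0\le j\le m\}\dd x,
\]
and let $F_m=-\sum_s\pi_m(s)\log\pi_m(s)$, summed over these patterns. The following is proved in Appendix E.

\begin{theorem}\label{rough}
For $0<\alpha<1$ there is a constant $\kappa_\alpha\in(0,\infty)$ such that $F_m/m=\kappa_\alpha+O(m^{\alpha-1}\log^4m)$. For every $X$ of index $\alpha$ and every quantizer,
\[
\Rate(\tau)\sim\kappa_\alpha\,\rho\,\frac{d(\tau)}\tau=\sqrt{\frac\pi2}\,\kappa_\alpha\,\nu(\tau).
\]
\end{theorem}

The average cost of a crossing thus converges to a constant that depends only on $\alpha$, and \eqref{CE} is too large by a factor of order $\log(1/\tau)$. We have no closed form for $\kappa_\alpha$. Non-differentiable processes without an index are not covered.

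\subsection{Random Fields}

For a field on $\reals^D$, let $\Rate(\tau)$ be the entropy per unit volume of $\{\Q(X(t))\}_{t\in\tau\Z^D}$. The following is proved in Appendix F.

\begin{theorem}\label{field}
Let $D\ge2$ and $s>1$. Let $X$ be a centered stationary Gaussian field on $\reals^D$ of unit variance, whose spectral measure has a density $f(\omega)\asymp(1+|\omega|)^{-D-2s}$. For every quantizer, as $\tau\to0$,
\[
\Rate(\tau)\asymp\tau^{-D(D-1)/(s+D-1)}.
\]
\end{theorem}

This is polynomially smaller than $\tau^{1-D}$, the order of the number of samples adjacent to the level sets. The balance that produces the exponent is familiar from the estimation of smooth boundaries \cite{KT}.

\section{Applications to Quantized Processes}

\subsection{The Clipped Bandpass Process}

Let $\cA=\{0\}$, and let the spectrum be uniform on $\omega_1\le|\omega|\le\omega_2$. Theorem \ref{smooth} gives
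\[
\Rate(\tau)\sim\frac1\pi\min\Bigg\{\sqrt{\frac{\omega_1^2+\omega_1\omega_2+\omega_2^2}3},\ \omega_2-\omega_1\Bigg\}\log\frac1\tau.
\]
Hence \eqref{CE} is tight exactly when $\omega_2\ge\frac14(7+\sqrt{33})\,\omega_1\approx3.19\,\omega_1$. For narrow bands it is too large by an arbitrarily large factor.

\subsection{Mat\'ern and Autoregressive Processes}

Let $f(\omega)$ be proportional to $(1+\omega^2)^{-s-1/2}$. For $s>1$ we have $\lambda_2=1/(2s-2)$, and for $s=1$ we have $\ell(x)\sim\log x$. Theorems \ref{smooth}--\ref{rough} cover the whole family:
\[
\Rate(\tau)\sim\rho\cdot
\begin{cases}
\kappa_s\,d(\tau)/\tau,&0<s<1,\\
\frac23\sqrt{2/\pi}\,\log^{3/2}(1/\tau),&s=1,\\
(\pi(s-1))^{-1/2}\log(1/\tau),&s>1.
\end{cases}
\]
At $s=1$, the bound \eqref{CE} is too large by exactly the factor $3/2$. At $s=1/2$, the samples form a first-order autoregression with coefficient $\phi=e^{-\tau}$. When $\phi\to1$ with the marginal variance held at one, the quantized sequence has entropy rate $\bar H(Y)\sim\kappa_{1/2}\,\rho\sqrt{2(1-\phi)}$.

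\section*{Appendix A - Proofs of Propositions \ref{upper} and \ref{lower}}

\emph{Proposition \ref{upper}.} Let $\boldsymbol X=(X(j\tau))_{j=1}^n$ have covariance $K$, and let $\boldsymbol V$ be $\boldsymbol X$ plus independent white Gaussian noise of variance $v$. Then
\[
H(Y_1,\dots,Y_n)\le\tfrac12\log\det(\Id+K/v)+\sum_jH(Y_j|\boldsymbol V).
\]
Write $X(j\tau)=\hat X_j+\sigma_jN$, where $\hat X_j=\E[X(j\tau)|\boldsymbol V]$ and $N$ is standard normal and independent of $\boldsymbol V$. We claim that $H(Y_j|\boldsymbol V)\le C\sigma_j$. For $\sigma_j\ge\frac12$ this follows from $H(Y_j)\le C$. For $0<\sigma_j<\frac12$,
\[
\E|\Q(x+\sigma_jN)-\Q(x)|\le Ce^{-2\dist(x,\cA)/\sigma_j},
\]
so the two estimates in \eqref{elem} give $H(Y_j|\boldsymbol V)\le C\,\E e^{-\dist(\hat X_j,\cA)/\sigma_j}\le C\sigma_j$. Moreover,
\[
\sum_j\sigma_j^2=v\tr K(v\Id+K)^{-1}\le v\log\det(\Id+K/v).
\]
By the Szeg\H o--Kolmogorov theorem, to which the singular spectrum does not contribute, $\frac1{2n}\log\det(\Id+K/v)\to\mathsf G(v)$. The Cauchy--Schwarz inequality completes the proof.

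\medskip\noindent
\emph{Proposition \ref{lower}.} For each possible output $y$ and each $j\in S(y)$, choose a threshold $a_j$ between the cells $y_j$ and $y_{j+1}$. Put $\Xi_y=\sum_{j\in S(y)}(X(j\tau)-a_j)^2/(2\delta^2)$. A Gaussian integral and Jensen's inequality give
\[
\det(\Id+K_{S(y)}/\delta^2)^{-1/2}\ge\E e^{-\Xi_y}\ge\Prob\{Y=y\}\exp\big(-\E[\Xi_y|Y=y]\big).
\]
Take logarithms and average over $y$. It remains to show that $\E\Xi_Y\le Cn\delta$. The increment $\Delta=X(\tau)-X(0)$ is independent of $(X(\tau)+X(0))/2$, so $\Prob\{Y_0\ne Y_1|\Delta\}\le C|\Delta|$ by \eqref{elem}. Hence
\[
\E\Xi_Y\le\frac n{2\delta^2}\E[\Delta^2\ind\{Y_0\ne Y_1\}]\le Cn\delta.
\]

\section*{Appendix B - Proof of Theorem \ref{smooth}}

\subsection*{Upper bound}

The bound $\nu$ follows from \eqref{CE}, since $\delta\sim\sqrt{\lambda_2}\,\tau$. Suppose that $0<W<\infty$. The set $\{\Phi>0\}$ occupies at most a fraction $\tau W$ of the circle, and $\Phi$ has mean at most one. Jensen's inequality gives $\mathsf G(\tau)\le\frac12\tau W\log(1+1/(W\tau^2))$. By Proposition \ref{upper},
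\[
\Rate(\tau)\le W\log(1/\tau)+O\big(\sqrt{\log(1/\tau)}\big).
\]
If $W=0$, then $\mathsf G=0$ and $\Rate=0$. From now on, $W>0$.

\subsection*{The crossings}

The paths of $X$ are locally absolutely continuous. Let $\Lambda=\{t:X(t)\in\cA\}$. Almost surely, $X'(t)$ exists and is nonzero at every $t\in\Lambda$. To see this on an interval around $0$ where $r>0$, write
\[
X(t)-a=r(t)(X(0)-F(t)),
\]
with $F$ absolutely continuous and independent of $X(0)$. The points at which $F'$ is zero or undefined have a null image under $F$, and $X(0)$ almost surely avoids that image. Stationarity gives the claim on the whole line.

It follows that $\Lambda$ is locally finite, and that $\sum_{0\le j<1/\tau}|Y_{j+1}-Y_j|$ increases to $|\Lambda\cap[0,1]|$ along $\tau=2^{-k}$. By Lemma \ref{count}, $\Lambda$ has intensity $\nu$.

Take $b$ so large that $E=\{|\omega|\le b:f(\omega)\ge1/b\}$ has positive measure, and put $W_E=|E|/2\pi$. Let $\cH$ be the space of real functions in $L^2(\reals)$ whose Fourier transforms vanish off $E$. Its elements are entire functions, and its reproducing kernel is
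\[
k_t(u)=\frac1{2\pi}\int_Ee^{i\omega(u-t)}\dd\omega.
\]
With $k_t^{(j)}=\partial_t^jk_t$ we have $\langle g,k_t^{(j)}\rangle=g^{(j)}(t)$. Since $E$ is bounded, the Sobolev inequality on unit intervals gives
\begin{equation}\label{PP}
\sum_{n\in\Z}\sup_{[n,n+1]}|g^{(j)}|^2\le C_j\|g\|^2,\qquad g\in\cH.
\end{equation}

\subsection*{Dimension per unit time}

We use the Murray--von Neumann dimension (see \cite{Luck}) in a concrete form. The ambient space is $L^2(\reals)$, or $\ell^2(\cI)$ for a stationary set $\cI$ of marked time points of finite intensity. Let $\Pi_n$ be the restriction to times in $[n,n+1)$. All subspaces and operators to which the dimension is applied are measurable functions of the underlying processes, and are equivariant under integer time shifts. For a closed subspace $U$ with orthogonal projection $P_U$, put
\[
\dim U=\E\tr(\Pi_0P_U\Pi_0).
\]
Then $\dim\cH=W_E$, and $\dim\ell^2(\cI)$ is the intensity of $\cI$. We need three properties.

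\begin{itemize}
\item[(D1)] The dimension is additive on orthogonal sums, is continuous along increasing unions, and vanishes only if $U=0$ almost surely. Hence nested subspaces of equal finite dimension coincide.
\item[(D2)] For a bounded operator $A$ defined on $U$, we have $\dim U=\dim\ker A+\dim\overline{AU}$.
\item[(D3)] If $U_\infty=\{x:\dist(x,U_i)\to0\}$, then $\dim U_\infty\le\liminf_i\dim U_i$.
\end{itemize}

Property (D1) follows from the definition and stationarity. For (D2), let $J$ be the partial isometry in the polar decomposition of $A$. Stationarity gives $\sum_n\E\|\Pi_nJ\Pi_0\|_{\rm HS}^2=\sum_n\E\|\Pi_0J\Pi_{-n}\|_{\rm HS}^2$, so its initial and final spaces have equal dimension. Property (D3) follows from $\|P_{U_\infty}x\|\le\liminf_i\|P_{U_i}x\|$ and Fatou's lemma.

The main step is the following lemma, proved in Appendix C.

\begin{lemma}\label{GP}
The closed span $U$ of $\{k_t:t\in\Lambda\}$ satisfies $\dim U\ge\min\{\nu,W_E\}$.
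\end{lemma}

\subsection*{Lower bound}

Fix $0<\gamma<\dim U$. Let $\Lambda'$ consist of the points of $\Lambda$ at distance at least $1/M$ from all the others. By \eqref{PP}, the operator $Ac=\sum_{t\in\Lambda'}c_tk_t$ on $\ell^2(\Lambda')$ has a deterministic norm bound. By (D1) and (D2), we can fix $M$ so that $\dim(\ker A)^\perp>\gamma$. By monotone convergence, there are $\eta>0$ and a continuous $p:[0,\infty)\to[0,1]$, vanishing on $[0,4\eta^2]$, such that $\E\tr\Pi_0\,p(A^*A)\Pi_0>\gamma$.

For an integer $T$, let $A_T$ be the restriction of $A$ to $\ell^2(\Lambda'\cap[0,T))$, and let $N_T$ count its singular values above $2\eta$. The compressions of $A^*A$ to intervals increasing to $\reals$ converge strongly, and so do their images under $p$. Also, $\Pi_0$ has rank at most $M+1$. Stationarity and bounded convergence therefore give
\[
\liminf_{T\to\infty}\frac{\E N_T}T\ge\lim_{T\to\infty}\frac{\E\tr p(A_T^*A_T)}T=\E\tr\Pi_0\,p(A^*A)\Pi_0>\gamma.
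\]

Now let $\tau<1/M$ and $T=\lfloor n\tau\rfloor$. Almost surely, the indices $\lfloor t/\tau\rfloor$, for $t\in\Lambda'\cap[0,T)$, are distinct members of $S$. Replacing each $k_t$ by $k_{\tau\lfloor t/\tau\rfloor}$ changes $A_T$ by $O(\tau)$ in norm, by \eqref{PP}. Since $f\ge\ind_E/b$, the matrix $K_S$ dominates $2\pi/b$ times the Gram matrix of $\{k_{j\tau}\}_{j\in S}$. For small $\tau$, it follows that $K_S$ has at least $N_T$ eigenvalues above $2\pi\eta^2/b$. Proposition \ref{lower} yields
\[
\Rate(\tau)\ge\gamma\log(1/\tau)-O(1).
\]
Let $\gamma\uparrow\dim U$, apply Lemma \ref{GP}, and let $b\to\infty$, so that $W_E\uparrow W$. This proves the theorem.

\section*{Appendix C - Proof of Lemma \ref{GP}}

The argument is modeled on the classical proof that a generic hyperplane section of a curve is in general position \cite[Ch.~III]{ACGH}: one differentiates a linear relation among the points of the section.

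Let $V=\cH\ominus U$ be the space of functions in $\cH$ that vanish on $\Lambda$. By ergodicity, the event $\{V=0\}$ has probability zero or one. In the latter case $\dim U=W_E$. We assume that $V\ne0$ almost surely, and prove that $\dim U=\nu$.

For $t\in\Lambda$, let $n(t)\ge1$ be the least order of vanishing at $t$ of an element of $V$. It is finite because these functions are entire. Note that $k_t^{(j)}\in U$ for $j<n(t)$. Let $\Lambda_M$ consist of those $t\in\Lambda$ that are at distance at least $1/M$ from the rest of $\Lambda$ and satisfy $|X'(t)|\ge1/M$ and $n(t)\le M$. Then $\Lambda_M\uparrow\Lambda$. Put $\cI_M=\{(t,j):t\in\Lambda_M,\ 0\le j<n(t)\}$, and define the space of relations
\[
R_M=\Big\{c\in\ell^2(\cI_M):\sum c_{t,j}k_t^{(j)}=0\Big\}.
\]
For $g\in V$ put $m_g(t)=g^{(n(t))}(t)/X'(t)$. By \eqref{PP}, $R_M$ is the kernel of a bounded operator, and $m_g\in\ell^2(\Lambda_M)$. For each $t\in\Lambda$, some $g\in V$ has $m_g(t)\ne0$.

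\medskip\noindent\textbf{Step 1: Differentiating a relation.} We show that, almost surely,
\begin{equation}\label{key}
\sum_{t\in\Lambda_M}c_{t,n(t)-1}\,m_g(t)\,k_t=0\qquad\text{for all }c\in R_M,\ g\in V.
\end{equation}

Write $X=X_1+X_2$ with independent stationary Gaussian summands, where $X_1$ has spectral density $\ind_E/b$. Let $Z$ be an independent copy of $X_1$. The process
\[
X^\epsilon=X_1\cos\epsilon+Z\sin\epsilon+X_2
\]
has the law of $X$, and tends to $X$ locally uniformly as $\epsilon\to0$. By Lusin's theorem, any Borel function of $X^\epsilon$ with values in a Polish space then converges in probability to the same function of $X$. Apply this to the marked point process $\{(t,n(t))\}$ in the vague topology, and choose $\epsilon_i\downarrow0$ along which convergence is almost sure.

Let $U_i$ be the space $U$ formed from $X^{\epsilon_i}$. For $t\in\Lambda$, let $t_i$ be the nearest crossing of $X^{\epsilon_i}$ with the same mark, breaking ties to the left. Then $t_i$ exists for large $i$ and tends to $t$. The thresholds are separated, so $X^{\epsilon_i}(t_i)=X(t)$ for large $i$. Differentiability at $t$ gives
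\[
(t_i-t)/\epsilon_i\to-Z(t)/X'(t).
\]
Since $k_{t_i}\to k_t$, the space $U_\infty$ of (D3) contains $U$. But $\dim U_i=\dim U$ for every $i$, so $U_\infty=U$ by (D3) and (D1).

Let $\Lambda_{M,N}$ be the set of $t\in\Lambda_M$ such that $t_i$ exists and $|t_i-t|\le N\epsilon_i$ for all $i\ge N$. These sets increase to $\Lambda_M$. Let $R_{M,N}$ consist of the relations in $R_M$ supported over $\Lambda_{M,N}$. Applying (D2) to the restriction to the remaining coordinates shows that $\dim R_{M,N}\to\dim R_M$. Hence $\bigcup_NR_{M,N}$ is dense in $R_M$.

For $c\in R_{M,N}$ and $i\ge N$, consider
\[
u_i=\frac1{\epsilon_i}\sum c_{t,j}k_{t_i}^{(j)}=\sum c_{t,j}\frac{k_{t_i}^{(j)}-k_t^{(j)}}{\epsilon_i}.
\]
The first expression shows that $u_i\in U_i$. The second defines operators on square-summable sequences over $\Lambda_{M,N}$ that are uniformly bounded, by \eqref{PP}, and converge on finitely supported sequences. Consequently
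\[
u_i\to-\sum c_{t,j}\frac{Z(t)}{X'(t)}k_t^{(j+1)}
\]
in norm, and the limit lies in $U_\infty=U$. Pairing it with $g\in V$ removes all terms with $j+1<n(t)$, and leaves
\begin{equation}\label{gauss}
\sum_{t\in\Lambda_M}c_{t,n(t)-1}\,m_g(t)Z(t)=0.
\end{equation}

Now fix a typical $(X_1,X_2)$, and any $c\in R_M$ and $g\in V$. These two spaces do not depend on $Z$. For almost every $Z$ we have $m_gZ\in\ell^2(\Lambda_M)$, so \eqref{gauss} extends to this $c$ by density. Its coefficients are summable, and its left side is a Gaussian variable whose variance is $2\pi/b$ times the squared norm of the left side of \eqref{key}. This proves \eqref{key}.

\medskip\noindent\textbf{Step 2: Relations vanish at points with $n(t)=1$.} Define $T_g$ on $\ell^2(\cI_M)$ by $(T_gc)_{t,0}=m_g(t)c_{t,n(t)-1}$, with all other coordinates zero. By \eqref{key}, $T_gR_M\subset R_M$. The operator $T_g^2$ multiplies by $m_g(t)^2$ where $n(t)=1$, and is zero elsewhere. It is compact and self-adjoint, so its spectral projections preserve $R_M$.

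Projecting a relation onto an eigenspace with nonzero eigenvalue gives a finite relation among the $k_t$. Such a relation is trivial, because a nonzero exponential polynomial cannot vanish on a set of positive measure. Thus $m_g(t)c_{t,0}=0$ whenever $n(t)=1$. Varying $g$ gives $c_{t,0}=0$ at all these points.

\medskip\noindent\textbf{Step 3: Every point has $n(t)=1$.} Fix $M_0$, and let $\Gamma=\{t\in\Lambda_{M_0}:n(t)\ge2\}$ have intensity $\gamma$. For $M\ge M_0$, let $\nu_M$ be the intensity of $\Lambda_M$, and let $U^M$ be the closed span of $\{k_t:t\in\Lambda_M\}$. Let $R_M'\subset R_M$ consist of the relations supported on the disjoint union
\[
\{(t,0):t\in\Lambda_M\}\cup\{(t,n(t)-1):t\in\Gamma\}.
\]
By (D2), $\dim R_M'\ge\nu_M+\gamma-\dim U$. Project $R_M'$ onto the second group of coordinates. The kernel consists of the relations among $\{k_t\}_{t\in\Lambda_M}$, and has dimension $\nu_M-\dim U^M$. The closure of the image therefore has dimension at least $\gamma-(\dim U-\dim U^M)$, which tends to $\gamma$. The images increase with $M$, so their union is dense in $\ell^2(\Gamma)$.

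By \eqref{key} and Step 2, each $w$ in this union satisfies $\sum_{t\in\Gamma}w_tm_g(t)k_t=0$. Since $m_g\in\ell^2(\Gamma)$, this extends to all $w\in\ell^2(\Gamma)$. Taking a coordinate vector gives $m_g(t)=0$ for all $g\in V$ and $t\in\Gamma$. Hence $\Gamma$ is empty.

As $M_0$ was arbitrary, Steps 2 and 3 show that $R_M=0$ for every $M$. Therefore $\dim U^M=\nu_M$, and $\dim U=\nu$.

\section*{Appendix D - Proof of Theorem \ref{critical}}

Put $J=\int_\tau^1\nu(t)\dd t/t$ and $\beta=L(1/\tau)/\ell(1/\tau)$, so that $\beta\to0$. We first show that
\begin{equation}\label{negl}
\log(1/\tau)+\nu(\tau)\log(1/\beta)=o(J).
\end{equation}
The first term is negligible because $\nu(t)\to\infty$. For the second, fix $0<\eta<1$ and put $x_0=\beta^{-1/(2\eta)}=\tau^{-o(1)}$. For $1\le x\le x_0$, Potter's bound gives
\[
\ell(1/\tau)-\ell(1/(x\tau))\le4\eta^{-1}x^\eta L(1/\tau)=o(\ell(1/\tau)).
\]
So $\nu(t)\sim\nu(\tau)$ on $[\tau,x_0\tau]$, and $J\ge(1-o(1))\nu(\tau)\log(1/\beta)/(2\eta)$. Since $\eta$ is arbitrary, \eqref{negl} follows.

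\medskip\noindent\textbf{Run lengths.} A run is a maximal stretch of equal outputs. Let $G(k)$ be the probability that a run of length at least $k$ starts at time $0$, and let $P_k=\sum_{i\le k}G(i)$. Conditioning on the last change shows that $P_k$ is the probability that $Y_0,\dots,Y_k$ are not all equal.

The limit in \eqref{tangent} is linear. By Lemma \ref{count}, there is therefore a small $t_0>0$ such that $P_k/(k\tau\nu(k\tau))$ lies within $\eta$ of $1$ for all $k\le k_0=\lfloor t_0/\tau\rfloor$. The expected sum, per sample, of $\log\min\{\text{length},k_0\}$ over all runs is
\begin{equation}\label{runs}
\mathsf L=\sum_{k=2}^{k_0}G(k)\log\frac k{k-1}
=\sum_{k=1}^{k_0}\frac{P_k}{k(k+1)}+O(G(1))
=(1+O(\eta)+o(1))\,\tau J.
\end{equation}
Here we used summation by parts, slow variation of $\nu(t)$, and $G(1)\sim\tau\nu(\tau)=o(\tau J)$.

\medskip\noindent\textbf{Upper bound.} Code a run length $k$ with $(1+\eta)\log k+C_\eta$ nats, and a jump of size $z\ne0$ with $C|z|$ nats. We have $\log k\le\log\min\{k,k_0\}+k/k_0$, and the run lengths add up to the number of samples. Hence
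\[
\bar H(Y)\le(1+\eta)\mathsf L+C_\eta\tau\nu(\tau)+O(\tau)=(1+O(\eta)+o(1))\,\tau J.
\]

\medskip\noindent\textbf{Lower bound.} The density $f$ may vanish at low frequencies, so put $\tilde f=f+\ind_{[-\omega_0,\omega_0]}$ with $\omega_0$ large and fixed. Passing from $f$ to $\tilde f$ increases the log-determinant in Proposition \ref{lower} by $O(\tau\log(1/\tau))$ per sample as $n\to\infty$. This follows from $\det(\Id+K+K')\le\det(\Id+K)\det(\Id+K')$ for $K,K'\succeq0$, after enlarging $S$ to all samples in the last factor and applying Szeg\H o's theorem.

Let $\sigma^2(t)$ be the error variance in predicting a process with density $\tilde f$ from its values at distance at least $t$. We bound it by Pitt's argument \cite{Pitt}. Take a smooth $\psi$ supported in $(-1,1)$ with $\psi(0)=1$. Any prediction error has a transfer function $\chi(\omega)=1-\sum_{|u|\ge t}c_ue^{i\omega u}$, and $\int\chi(\omega)\,t\hat\psi(t\omega)\dd\omega=2\pi$. For small $t$, Potter's bound gives $1/\tilde f(u/t)\le C(1+|u|)^4/f(1/t)$. The Cauchy--Schwarz inequality then yields $\sigma^2(t)\ge cf(1/t)/t=ct^2L(1/t)$. If $t_0$ was chosen small enough, we obtain
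\[
\sigma^2(k\tau)/\delta^2\ge c\beta\min\{k,k_0\}^{2-2\eta},\qquad k\ge1.
\]

Factor the determinant for $\tilde f$ into successive conditional variances. An element of $S$ at distance $k$ from its predecessor contributes a factor of at least $1+\sigma^2(k\tau)/\delta^2$. These distances are the run lengths. Hence
\[
\bar H(Y)\ge(1-\eta)\mathsf L-O\big(\tau\nu(\tau)\log(1/\beta)+\tau\log(1/\tau)\big).
\]
Apply \eqref{negl} and \eqref{runs}, and let $\eta\to0$.

\section*{Appendix E - Proof of Theorem \ref{rough}}

We fix $m$ and first let $\tau\to0$. The total mass of $\pi_m$ is $|\pi_m|=\E\osc_{\{0,\dots,m\}}B\asymp m^\alpha$.

\medskip\noindent\textbf{Upper bound.} Call a block of samples active if $Y$ is not constant on it. Let $A_i$ indicate that $\{im,\dots,(i+1)m\}$ is active, and let $\boldsymbol\Delta=(Y_j-Y_{j-1})_{j=1}^m$. Then
\[
m\bar H(Y)\le\bar H(A)+\Prob\{A_0=1\}\,H(\boldsymbol\Delta|A_0=1).
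\]
Group the blocks in a binary tree, and specify at each active node which children are active. By Lemma \ref{count} and \eqref{tangent}, a block of duration $t\le t_0$ is active with probability at most $Cd(t)$, for a small fixed $t_0$. Since $\alpha<1$, Potter's bound gives
\[
\bar H(A)\le C\sum_{j\ge0:\,2^jm\tau\le t_0}2^{-j}d(2^jm\tau)+Cm\tau\le(Cm^\alpha+o(1))\,\delta.
\]

Given $X(0)=a+\delta x$, the vector $((X(j\tau)-a)/\delta)_{j=0}^m$ converges in law to $(x+B(j))_{j=0}^m$. By Fatou's lemma, the value of $\boldsymbol\Delta$ corresponding to a nonconstant pattern $s$ has probability at least $(\rho\pi_m(s)-o(1))\delta$. By Lemma \ref{count}, $\Prob\{A_0=1\}\sim\rho|\pi_m|\delta$. Hence the law of $\boldsymbol\Delta$ given $A_0=1$ converges to $\pi_m/|\pi_m|$. Its first moments stay bounded, so its entropy converges too. Thus
\begin{equation}\label{Eup}
\limsup_{\tau\to0}\frac{\bar H(Y)}{\rho\delta}\le\frac{F_m+|\pi_m|\log|\pi_m|+Cm^\alpha}m.
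\end{equation}

\medskip\noindent\textbf{Conditioning on the unquantized past.} Write
\[
\big((X(j\tau)-X(0))/\delta\big)_{j=1}^m=\boldsymbol P^\tau+\boldsymbol N^\tau,\qquad
(B(j))_{j=1}^m=\boldsymbol P+\boldsymbol N.
\]
In each case the first term is the conditional expectation given the samples with $j\le0$, and the second is the independent prediction error. We claim that $\Cov\boldsymbol N^\tau\to\Cov\boldsymbol N\succeq c\,\Id$, with $c$ independent of $m$.

Let $\Phi_\tau=\Phi/\delta^2$. By \eqref{dasym} and Potter's bound, for $0<|\theta|\le\pi$,
\[
\Phi_\tau(\theta)\to\Phi_0(\theta)=c_\alpha\sum_k|\theta+2\pi k|^{-1-2\alpha},
\]
where $|1-e^{i\theta}|^2\Phi_0$ is the spectral density of the increments of $B$. The term $k=1$ in $\Phi_\tau$ shows that $\Phi_\tau\ge c$ for small $\tau$. The normalized samples therefore contain an independent white component, and $\Cov\boldsymbol N^\tau\succeq c\,\Id$.

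Since $|1-e^{i\theta}|^2\Phi_\tau$ has mean one, $\log\Phi_\tau$ is uniformly integrable and converges in $L^1$. Hence the Wold coefficients converge, being the Taylor coefficients of
\[
\exp\Big(\frac1{4\pi}\int_{-\pi}^\pi\frac{e^{i\theta}+z}{e^{i\theta}-z}\log\Phi_\tau(\theta)\dd\theta\Big).
\]
The function $1-z$ is outer, so their limits are the partial sums of the Wold coefficients of the increments of $B$. The first $m$ coefficients determine the error covariance, and the claim follows.

It follows that $\Cov\boldsymbol P^\tau\to\Cov\boldsymbol P$. Also, $\Cov(X(0),\boldsymbol P^\tau)=O(\delta)$ for fixed $m$. So the law of $\boldsymbol P^\tau$ given $X(0)=a+\delta x$ tends to that of $\boldsymbol P$. Now
\[
m\bar H(Y)\ge H(Y_1,\dots,Y_m\,|\,X(j\tau),\ j\le0).
\]
Fix $b\ge1$. On the event $|X(0)-a|\le b\delta$, retain only the signs of $X(j\tau)-a$. These events are disjoint for small $\tau$. Orthant probabilities are continuous in the mean and in a nonsingular covariance, so Fatou's lemma gives
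\begin{equation}\label{Elow}
\liminf_{\tau\to0}\frac{m\bar H(Y)}{\rho\delta}\ge2b\,H(\boldsymbol S\,|\,\xi,\boldsymbol P)>0.
\end{equation}
Here $\xi$ is uniform on $[-b,b]$ and independent of $B$, and $\boldsymbol S=(\sgn(\xi+B(j)))_{j=0}^m$.

\medskip\noindent\textbf{The past carries little information.} Take $m\ge3$ and $b=m^\alpha\log m$. In the representation of $B$ through a Wiener process $\mathsf w$ \cite{MVN}, the part due to negative times is
\[
\tilde P(t)=c\int_{-\infty}^0\big[(t-u)^{\alpha-1/2}-(-u)^{\alpha-1/2}\big]\dd\mathsf w(u).
\]
This is the conditional expectation of $B(t)$ given a larger past, so $\Cov\boldsymbol P\preceq\Cov(\tilde P(j))_{j=1}^m$. As an $L^2$-valued function, $\tilde P$ is analytic in the right half-plane. By scaling, $\|\tilde P(t)\|_2\le C|t|^\alpha$ for $|\arg t|\le\pi/3$.

On each interval $[2^i,2^{i+1}]$ with $1\le2^i\le m$, the Taylor polynomial of degree $O(\log m)$ at the midpoint therefore approximates $\tilde P$ within $m^{-2}$ in $L^2$. Let $\Sigma$ be the covariance of $(\xi+P_j)_{j=1}^m$. Its eigenvalues are polynomially bounded in $m$, and all but $O(\log^2m)$ of them have sum $O(1)$. The Gaussian maximum-entropy bound gives
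\begin{equation}\label{Einfo}
I(\boldsymbol S;\xi,\boldsymbol P)\le\log2+\tfrac12\log\det(\Id+\Sigma/c)=O(\log^3m),
\end{equation}
where $\log2$ accounts for $S_0$.

Split $\pi_m=\pi'+\pi''$ according to whether $|x|\le b$ or $|x|>b$ in its definition. Then $\pi'(s)=2b\,\Prob\{\boldsymbol S=s\}$. Gaussian concentration gives $|\pi''|\le2\E(\max_{0\le j\le m}|B(j)|-b)_+=O(m^{-2})$. The function $-u\log u$ is subadditive, and there are fewer than $2^{m+1}$ patterns, so $F_m\le2bH(\boldsymbol S)+O(1)$. With \eqref{Elow} and \eqref{Einfo}, this gives
\[
\liminf_{\tau\to0}\frac{\bar H(Y)}{\rho\delta}\ge\frac{F_m}m-Cm^{\alpha-1}\log^4m.
\]
Compare with \eqref{Eup} and let $m\to\infty$. The ratio $\bar H(Y)/(\rho\delta)$ has a finite limit, which is positive by \eqref{Elow} and differs from $F_m/m$ by $O(m^{\alpha-1}\log^4m)$. In particular, it depends only on $\alpha$.

\section*{Appendix F - Proof of Theorem \ref{field}}

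Put $h=\tau^{D/(s+D-1)}$ and $\epsilon=h^s$. Then $h/\tau\to\infty$ and $\epsilon\tau^{-D}=h^{1-D}$. We show that $\Rate(\tau)\asymp h^{1-D}$.

\medskip\noindent\textbf{Lower bound.} Take a smooth $\psi$ supported in $(0,1)^D$ and equal to $1$ on the middle cube $[\frac14,\frac34]^D$. For $z\in\Z^D$, put $\psi_z(t)=c\epsilon\psi(t/h-z)$. The Cameron--Martin norm of $X$ is equivalent to the Sobolev norm of order $s+D/2$. Disjointness of supports, and interpolation between integer orders, show that for small $c$ the function $\sum x_z\psi_z$ has squared Cameron--Martin norm at most $\frac12\sum x_z^2$. By duality, the samples can be represented as
\[
X=\tilde X+\sum_z\xi_z\psi_z,\qquad\tfrac12\Cov X\preceq\Cov\tilde X\preceq\Cov X,
\]
where $\tilde X$ is Gaussian and the $\xi_z$ are standard normal, all independent.

Fix $a\in\cA$. Let $N_z$ count the sample points $t$ in the middle cube of $h(z+[0,1]^D)$ with $|\tilde X(t)-a|\le\epsilon$. Then $\E N_z\asymp\epsilon(h/\tau)^D=h$. For distinct $t,t'$ in this cube, the joint density of $(\tilde X(t),\tilde X(t'))$ is at most $C/|t-t'|$. Since $D\ge2$,
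\[
\E N_z^2\le Ch\,(1+\epsilon\tau^{-D}h^{D-1})\le Ch.
\]
Hence $\Prob\{N_z\ge1\}\ge ch$. Given $\tilde X$, the outputs in different cubes are independent, and a cube with $N_z\ge1$ has conditional entropy at least $c$. There are $h^{-D}$ cubes per unit volume, so $\Rate(\tau)\ge ch^{1-D}$.

\medskip\noindent\textbf{Upper bound.} If $\Theta$ is a seminorm of the field with $\E\Theta^2\le C$, then
\begin{equation}\label{semi}
\E\big[(1+\Theta)\,\ind\{\dist(X(t),\cA)\le u(1+\Theta)\}\big]\le Cu.
\end{equation}
Indeed, regression on $X(t)$ gives $1+\Theta\le\Theta'(1+|X(t)|)$, where $\Theta'$ is independent of $X(t)$ and has bounded second moment. Integrating over $X(t)$ bounds the left side by $Cu\,\E\Theta'^2$. Below, $\Theta$ is the $C^1$ norm of $X$ on a unit cube plus a bounded number of absolute interpolation errors, normalized to have variance $O(1)$. The $C^1$ norm is square integrable because $s>1$.

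We code each unit cube separately, by piecewise polynomial approximation as in \cite{BS}. Subdivide it dyadically down to a side comparable with $h$. Call a closed cube active if $X$ takes a value in $\cA$ on it. Fix an integer $k>s$. For a cube $q$ of side $l$, round the values of $X$ at its $(k+1)^D$ equally spaced nodes to multiples of $l^s$, and let $p_q$ be the tensor-product polynomial interpolating the rounded values. Before rounding, the interpolation error at a point has a transfer function bounded by $C\min\{1,|l\omega|^k\}$, so its variance is $O(l^{2s})$. Thus, at each $t\in q$,
\[
|X(t)-p_q(t)|\le Cl^s(1+\Theta).
\]

For the root, and for every child of an active cube, record its rounded values, whether it is active, and the value of $\Q(X)$ at one corner. The root costs $O(1)$ on average. Coding the rounded values relative to $p_q$, the children of an active cube $q$ cost $C(1+\Theta)$ nats. Activity forces $\dist(X(t),\cA)\le Cl\Theta$ at a corner $t$ of $q$. By \eqref{semi}, each cube of side $l$ has expected cost $O(l)$. The total is $\sum_lO(l^{1-D})=O(h^{1-D})$.

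These records determine all outputs outside the smallest active cubes. For a sample point $t$ in such a cube $q$, put $u=\dist(p_q(t),\cA)/\epsilon$. Code $\Q(X(t))-\Q(p_q(t))$ by assigning total probability $\frac12e^{-u}$ to its nonzero values, distributed geometrically in their size. This costs at most
\[
Ce^{-u}+C(1+\Theta)\,\ind\{\dist(X(t),\cA)\le C\epsilon(1+\Theta)\}.
\]
For an integer $n\ge1$, the event $\{u\le n\}$ implies $\dist(X(t),\cA)\le Cn\epsilon(1+\Theta)$, and so has probability at most $Cn\epsilon$ by \eqref{semi}. Both terms therefore have expectation $O(\epsilon)$. Summing over the samples adds $O(\epsilon\tau^{-D})=O(h^{1-D})$, which completes the proof.

\end{document}
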